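# The Error Floor of Density Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Density constrained reinforcement learning (DCRL) alternates policy updates with dual ascent on the multipliers of state density constraints. We determine how large the dual gap can remain when every policy update is $\epsilon$-suboptimal. For a $\mu$-strongly convex objective and step size $\mu$, the worst-case limit superior of the gap is

$$\epsilon\left(\tfrac12\ln\kappa+1.4817\ldots+O(1/\kappa)\right),$$

where $\kappa$ is a condition number of the dual. The original guarantee is quadratic in an error bound constant that is at least $\kappa/2$. The term $\frac12\epsilon\ln\kappa$ is the same for every non-summable schedule of smaller steps. With $n$ constrained states and arbitrary conditioning, the worst case lies between $n\epsilon$ and $(2n+2)\epsilon$. With infinitely many states it can be infinite. Even then, the gap is at least $M\epsilon$ on at most an $e^{1-M}$ fraction of the iterations in the long run, and this fraction is optimal.

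## 1 Introduction

Many requirements in reinforcement learning (RL) limit how often states are visited. A charging station has a capacity, and a motor can spend only so long at high temperature. Qin, Chen and Fan (2021) expressed such requirements as bounds on the state density and proposed the DCRL algorithm. Each loop calls an unconstrained RL solver on a reward shifted by Lagrange multipliers, and then moves the multipliers along the constraint violation.

RL solvers are not exact, so one needs to know how their errors accumulate. Theorem 2 of Qin et al. considers a $\mu$-strongly convex objective, a step $\alpha\le\mu$ and a solver error $\epsilon$. It states that the multipliers converge to within $\lambda\sqrt{\epsilon/\mu}$ of the optimal set, with dual gap at most $\xi\epsilon/\mu^2$. Its proof takes $\lambda=\sqrt2\,\tau(2+\alpha)$ and $\xi=\lambda^2/2$, where $\tau$ is an error bound constant from Luo and Tseng (1993). This constant can be arbitrarily large. Moreover, the argument locates one good iterate and does not control the later ones.

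We bound the iterates of the same algorithm for all large times, without averaging or regularizing the multipliers. We call the limit superior of their dual gap the *error floor*.

**Contributions.** 1) We determine the worst-case floor for condition number $\kappa$, up to $O(\epsilon/\kappa)$ for step size $\mu$ and up to $O(\epsilon)$ for every schedule. This reduces the dependence on $\tau$ from $\tau^2$ to the optimal $\frac12\ln\tau$. 2) We give two bounds that involve no condition number. One holds at every late iterate and is optimal within a factor $2+2/n$. The other holds at most iterates and is exactly optimal. 3) We show that on a countable state space there need not be any finite floor.

## 2 Related Work

Guarantees for inexact dual ascent usually concern averages. Devolder et al. (2014) and Necoara and Nedelcu (2014) obtain a gap $O(\epsilon)+O(1/k)$ at the averaged iterate. The theory of approximate subgradient methods (Kiwiel, 2004) controls the limit inferior of the gap and the distance to the solution set. Combining distance estimates with smoothness gives floors that are polynomial in the condition number. For constrained MDPs, Lu et al. (2026) analyze the final policy of inexact dual descent, with multipliers that are averaged or regularized. We know of no earlier matching bounds for the floor of the plain iteration.

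The closest results concern the last iterate of the subgradient method. Its error carries a logarithm of the horizon (Shamir and Zhang, 2013; Harvey et al., 2019). Zamani and Glineur (2025) computed this error exactly and showed that linearly decaying steps remove the logarithm. Beretta et al. (2026) showed that the logarithm can be replaced by the dimension. In that setting the error per step shrinks with the step size. Here it does not, and no schedule removes the logarithm.

Several of our tools have precedents:

- Lemma 1 is an inexact form of the five-point property of Csiszár and Tusnády (1984).
- Lemma 2 uses a constrained variant of the Moreau envelope potential of Condat and Richtárik (2026), who credit the idea to Grimmer and Shen.
- Theorem 2 extends the obtuse-angle argument of Beretta et al. (2026) to persistent errors.
- Theorem 3 is a one-sided inequality in the spirit of John and Nirenberg (1961).
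- Huber functions are familiar worst cases for exact gradient descent (Drori and Teboulle, 2014).

## 3 Preliminaries

**Markov Decision Processes.** We consider an MDP with discount factor $\gamma\in(0,1)$, in which episodes may terminate. The state density of a policy $\pi$ is $\rho^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s^t=s\mid\pi)$, with probability densities on continuous spaces.

**Density Functions.** We restrict densities to the set $S_c$ of constrained states. They and the upper bound $\rho_{\max}$ are elements of $\mathcal H=L^2(S_c)$. If $|S_c|=n$ is finite, then $\mathcal H=\mathbb R^n$. The achievable densities form a convex set $\mathcal K\subset\mathcal H$. Let $f(\rho)$ be the least negative return, including any regularizer, among policies with density $\rho$.

## 4 DCRL under Imperfect Updates

### 4.1 Problem Statement

Following the convergence analysis of Qin et al., we consider

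$$\min_{\rho\in\mathcal K}f(\rho)\quad\text{s.t.}\quad\rho\le\rho_{\max},$$

where $f$ is $\mu$-strongly convex. Define

$$L(\rho,\sigma)=f(\rho)+\langle\sigma,\rho-\rho_{\max}\rangle,\qquad d(\sigma)=\min_{\rho\in\mathcal K}L(\rho,\sigma).$$

We assume that this minimum is attained for every $\sigma\in\mathcal H$. We also assume that $d$ attains its maximum $d^\star$ over $\mathcal P=\{\sigma\ge0\}$. Let $\mathcal P^\star$ be the set of maximizers, fix $\sigma^\star\in\mathcal P^\star$, and write $\Delta(\sigma)=d^\star-d(\sigma)$.

For $\epsilon>0$, the *condition number* is

$$\kappa=\frac1{2\mu\epsilon}\sup\left\{\operatorname{dist}(\sigma,\mathcal P^\star)^2:\ \sigma\in\mathcal P,\ \Delta(\sigma)\le\epsilon\right\}.$$

If $\Delta\ge\frac\nu2\operatorname{dist}(\cdot,\mathcal P^\star)^2$ on this sublevel set, then $\kappa\le1/(\mu\nu)$, the usual ratio of smoothness to growth. We do not assume quadratic growth.

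### 4.2 The Algorithm

A *schedule* is a sequence with $0<\alpha_k\le\mu$ and $\sum_k\alpha_k=\infty$. An *$\epsilon$-run* starts at $\sigma^0=0$ and repeats two steps.

1. Obtain a policy whose density $\hat\rho^k$ satisfies $L(\hat\rho^k,\sigma^k)\le d(\sigma^k)+\epsilon$.
2. Set $\sigma^{k+1}=\max\{0,\ \sigma^k+\alpha_k(\hat\rho^k-\rho_{\max})\}$.

This is the DCRL iteration with no stopping test. Write $\Delta_k=\Delta(\sigma^k)$ and $a_k=\alpha_k/\mu$. The analysis tracks the quadratic models

$$J_z(\sigma)=\Delta(z)+\langle\nabla\Delta(z),\sigma-z\rangle+\frac1{2\mu}\|\sigma-z\|^2,\qquad z\in\mathcal H.$$

**Lemma 1.** *The function $\Delta$ is convex and differentiable, and $\Delta\le J_z$. For all $z\in\mathcal H$ and $u\in\mathcal P$,*

$$J_z(\sigma^{k+1})\le J_z(\sigma^k)+a_k\big(J_z(u)-\Delta_k+\epsilon\big).$$

For $\sigma\in\mathcal P$ and $t\ge1$, define

$$m(\sigma,t)=\inf_{z\in\mathcal H,\ u\in\mathcal P}\left\{\tfrac1tJ_z(\sigma)+\left(1-\tfrac1t\right)J_z(u)\right\}.$$

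In particular $m(\sigma,1)=\Delta(\sigma)$.

**Lemma 2.** *For $t\ge1$ and $t'=t+2a_k-a_k(1-a_k)/t$,*

$$m(\sigma^{k+1},t)\le m(\sigma^k,t')+\frac{a_k\epsilon}{t}.$$

All proofs are in the appendix.

### 4.3 Convergence Guarantees

Let $\gamma_E$ be Euler's constant, and put

$$\Gamma_N=\sum_{j=1}^N\frac1{2j-1}=\tfrac12\ln(4N)+\tfrac12\gamma_E+O(N^{-2}).$$

**Theorem 1.** *If $\kappa<\infty$, then every $\epsilon$-run with any schedule satisfies*

$$\limsup_k\Delta_k\le\epsilon\left(\tfrac12\ln(4\kappa+7)+\tfrac32\right),\qquad\limsup_k\operatorname{dist}(\sigma^k,\mathcal P^\star)^2\le2\mu\epsilon(\kappa+1).$$

*If $\alpha_k\equiv\mu$, then $\limsup_k\Delta_k\le\epsilon\left(\frac12+\Gamma_{\lceil\kappa\rceil+1}\right)$.*

The next two results do not involve $\kappa$.

**Theorem 2.** *Suppose that there are $n<\infty$ constrained states. Every $\epsilon$-run satisfies $\Delta_T<(2n+2)\epsilon$ for all $T\ge1$ with $\sum_{k<T}\alpha_k\ge\|\sigma^\star\|^2/(2\epsilon)$.*

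**Theorem 3.** *Let $\alpha_k\equiv\alpha\le\mu$. On any state space, every $\epsilon$-run satisfies, for all $M\ge1$ and $K\ge1$,*

$$\frac1K\#\{1\le k\le K:\Delta_k\ge M\epsilon\}\le e^{1-M}+\frac{\|\sigma^\star\|^2}{2\alpha\epsilon K}.$$

**Remark 1.** Let $\sigma^+$ be the exact ascent step from $\sigma$ with size $\alpha\le\mu$. Suppose that the error bound $\operatorname{dist}(\sigma,\mathcal P^\star)\le\tau\|\sigma^+-\sigma\|$ used by Qin et al. holds on $\{\sigma\in\mathcal P:\Delta(\sigma)\le\epsilon\}$. Then $\kappa\le2\tau$ (compare Drusvyatskiy and Lewis, 2018). Theorem 1 therefore gives a floor of $\epsilon(\frac12\ln\tau+O(1))$. It also gives a distance of order $\sqrt\tau$ in place of $\tau$.

**Remark 2.** The bounds transfer to the current policy. The optimal density $\rho^\star$ satisfies

$$\|\hat\rho^k-\rho^\star\|\le\sqrt{2\epsilon/\mu}+\sqrt{2\Delta_k/\mu}.$$

The same quantity bounds the violation $\|(\hat\rho^k-\rho_{\max})_+\|$.

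**Remark 3.** Strong convexity can be dropped when the steps vanish. Take a finite, strictly feasible problem with the unregularized linear objective, and let $\alpha_k\to0$ with $\sum_k\alpha_k=\infty$. Then $\limsup_k\Delta_k\le(2n+2)\epsilon$, and no constant below $n$ is valid for all such problems.

## 5 Worst-Case Instances

The lower bounds use MDPs with a single decision. An action at the initial state moves the agent to a random constrained state or ends the episode. The episode also ends after a constrained state is visited. With one action per vertex, $\mathcal K$ can be any polytope in

$$\Sigma=\Big\{\rho\ge0:\sum_i\rho(i)\le\gamma\Big\},$$

or $\Sigma$ itself. We take $f(\rho)=\frac\mu2\|\rho-\rho_{\max}\|^2$. Up to a constant, this is the negative return for the reward $\mu\rho_{\max}(i)$ plus the regularizer $\frac\mu2\|\rho\|^2$. All the instances are strictly feasible and have $\mathcal P^\star=\{0\}$.

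**Theorem 4.** *Fix $\mu$ and $\gamma$. In each of (a)–(d), for all sufficiently small $\epsilon$, there are a finite instance and an $\epsilon$-run with the stated properties.*

*(a) For $\alpha_k\equiv\mu$ and $\kappa\ge3$: the condition number is at most $\kappa$, and*

$$\limsup_k\Delta_k\ge\epsilon\left(\tfrac12+\Gamma_{\lfloor\kappa\rfloor-2}\right),\qquad\limsup_k\operatorname{dist}(\sigma^k,\mathcal P^\star)^2\ge\mu\epsilon(2\kappa-5).$$

*(b) For any schedule and $\kappa\ge32$: the condition number is at most $\kappa$, and $\limsup_k\Delta_k\ge\epsilon(\frac12\ln\kappa-C)$, where $C$ is an absolute constant.*

*(c) For any schedule, $n\ge1$ and $0<\eta\le\frac16$: there are $n$ constrained states, the condition number is at most $\eta^{-2n}$, and $\limsup_k\Delta_k\ge(1-3\eta)n\epsilon$.*

*(d) For any constant step $\alpha\le\mu$, $M\ge1$ and $P<e^{1-M}$: $\liminf_K\frac1K\#\{k\le K:\Delta_k\ge M\epsilon\}\ge P$.*

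*Furthermore, one fixed countable instance has, for every schedule and every $0<\epsilon\le\mu\gamma^2/2$, an $\epsilon$-run with $\limsup_k\Delta_k=\infty$.*

Let $\Xi(\kappa)$ be the supremum of $\limsup_k\Delta_k/\epsilon$ over all instances, tolerances and runs with condition number at most $\kappa$. Theorems 1, 2 and 4 give the main conclusion.

**Corollary 1.** *For $\alpha_k\equiv\mu$, as $\kappa\to\infty$,*

$$\Xi(\kappa)=\tfrac12\ln(4\kappa)+\tfrac12(1+\gamma_E)+O(1/\kappa).$$

*For every schedule, $\Xi(\kappa)=\frac12\ln\kappa+O(1)$. Over instances with at most $n$ constrained states, the supremum is $\Theta(\min\{n,\ln\kappa\})$ for $\kappa\ge36$.*

The last lower bound is (c) with $\eta=1/6$ and $\min\{n,\lfloor\log_{36}\kappa\rfloor\}$ states.

## 6 Conclusion and Future Work

Solver errors in DCRL are amplified by at most the logarithm of the dual condition number, and by at most a multiple of the number of constraints. Both effects occur under every schedule. Two constants remain open: the coefficient of $n$, which lies between 1 and 2, and the additive constant in $\Xi$ for steps below $\mu$. The results concern worst-case solver errors and exactly evaluated densities. Sampling error in the density estimate is not covered.

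## A Proofs of Statements and Theorems

Throughout we use the variables

$$x=\frac{\sigma}{\sqrt{\mu\epsilon}},\qquad g=\frac{\rho_{\max}-\rho}{\beta},\qquad h(x)=\frac{\Delta(\sigma)}{\epsilon},\qquad\text{where }\beta=\sqrt{\epsilon/\mu}.$$

This sets $\mu=\epsilon=1$, and we rescale $J$ and $m$ in the same way as $\Delta$. Then

$$h(x)=\max_{g\in Q}\{\langle g,x\rangle-\psi(g)\},$$

where $Q=(\rho_{\max}-\mathcal K)/\beta$ and $\psi(g)=(f(\rho)-d^\star)/\epsilon$ is 1-strongly convex. Let $p(x)$ be the maximizer.

The *error* of $g\in Q$ at $x$ is $h(x)-\langle g,x\rangle+\psi(g)$. A run is a sequence $x_{k+1}=(x_k-a_kg_k)_+$ in which every error is at most 1. Write $h_k=h(x_k)$, let $X^\star$ be the rescaled optimal set, and let $D(x)=\operatorname{dist}(x,X^\star)$. For $x\in\mathcal P$, $h(x)\le1$ implies $D(x)^2\le2\kappa$.

### A.1 Proof of Lemma 1

As a maximum of affine functions, $h$ is convex and has the subgradient $p(z)$ at $z$. Define $J_z$ using this subgradient. With $w=z-p(z)$ and $c=h(z)-\frac12\|p(z)\|^2$, we have $J_z(x)=c+\frac12\|x-w\|^2$.

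If $g$ has error at most $\delta$ at $x$, strong convexity of $\psi$ gives

$$h(z)\ge\langle g,z\rangle-\psi(g)+\tfrac12\|g-p(z)\|^2\ge h(x)-\delta+\langle g,z-x\rangle+\tfrac12\|g-p(z)\|^2.$$

Equivalently,

$$\langle g,w-x\rangle\le c-h(x)+\delta-\tfrac12\|g\|^2.\tag{1}$$

Taking $g=p(x)$ and $\delta=0$ yields $h(x)\le J_z(x)$. Together with the subgradient inequality, this shows that $\nabla h(z)=p(z)$.

Write one step as $x^+=(x-ag)_+=x-a(g+q)$. Since $x^+$ is a projection onto $\mathcal P$, we have $\langle q,u-x^+\rangle\le0$. Also $a\|q\|=\operatorname{dist}(x-ag,\mathcal P)\le a\|g\|$. Splitting $w-x=(w-u)+(u-x^+)+(x^+-x)$ gives

$$\langle q,w-x\rangle\le\tfrac12\|q\|^2+\tfrac12\|w-u\|^2-a\langle q,g+q\rangle.$$

Combining this with (1) for $\delta=1$,

$$\begin{aligned}\frac{J_z(x^+)-J_z(x)}a&=\langle g+q,w-x\rangle+\frac a2\|g+q\|^2\\&\le J_z(u)-h(x)+1-\frac{1-a}2\left(\|g\|^2-\|q\|^2\right).\end{aligned}$$

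The subtracted term is nonnegative. ∎

We record some consequences. For $x^\star\in X^\star$, optimality gives $\langle p(x^\star),x-x^\star\rangle\ge0$ on the cone $\mathcal P$. Hence $p(x^\star)\ge0$, $\langle p(x^\star),x^\star\rangle=0$ and $J_{x^\star}(0)=\frac12\|x^\star\|^2$. Summing Lemma 1, first with $z=u=x_j$ and then with $z=u=x^\star$, gives

$$h_T\le h_j+\sum_{k=j}^{T-1}a_k(h_j-h_k+1),\tag{2}$$

$$h_T+\sum_{k<T}a_kh_k\le\tfrac12\|x^\star\|^2+\sum_{k<T}a_k.\tag{3}$$

In particular, $h_{k+1}\le h_k+a_k$.

### A.2 Proof of Lemma 2

Write $x=x_k$ and $a=a_k$. Add $(t-1)J_z(u)$ to both sides of Lemma 1 and take infima:

$$t\,m(x_{k+1},t)\le(t+a)\,m(x,t+a)-ah(x)+a.\tag{4}$$

Put $v=(u-x)/t$. Since $J_z$ has identity Hessian,

$$\tfrac1tJ_z(x)+(1-\tfrac1t)J_z(u)=J_z(x+(t-1)v)+\tfrac{t-1}2\|v\|^2.$$

As $\inf_zJ_z=h$, it follows that

$$m(x,t)=\inf\left\{h(x+(t-1)v)+\tfrac{t-1}2\|v\|^2:\ x+tv\in\mathcal P\right\}.$$

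For fixed $v$, the expression being minimized is convex in $t$ and equals $h(x)$ at $t=1$. A vector $v$ that is allowed at $t'$ is allowed at every parameter in $[1,t']$.

The definition of $t'$ says that $(t+a)^2=a+tt'$. So $t+a$ is the average of $1$ and $t'$ with weights $a/(t+a)$ and $t/(t+a)$. Therefore

$$(t+a)\,m(x,t+a)\le ah(x)+t\,m(x,t').$$

Substituting this in (4) proves the lemma. ∎

### A.3 Proof of Theorem 1

**The distance.** Let $B_k=\inf_{z\in X^\star}J_z(x_k)$. For $z\in X^\star$ we have $0\le\langle p(z),x_k-z\rangle\le h_k$. This and Lemma 1 give

$$\tfrac12D(x_k)^2\le B_k\le h_k+\tfrac12D(x_k)^2,\qquad B_{k+1}\le B_k+a_k(1-h_k).$$

Fix $\omega>1$ and suppose that $h_k\le\omega$. Let $z$ be the projection of $x_k$ onto $X^\star$. The point $z+(x_k-z)/\omega$ has $h\le1$ and lies at distance $D(x_k)/\omega$ from $X^\star$. Hence $\frac12D(x_k)^2\le\kappa\omega^2$, and

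$$B_{k+1}\le\kappa\omega^2+(1-a_k)h_k+a_k\le\kappa\omega^2+\omega.$$

If instead $h_k>\omega$, then $B_{k+1}\le B_k-a_k(\omega-1)$. Since $\sum a_k=\infty$, the first case must occur, and from then on $B_k\le\kappa\omega^2+\omega$. Letting $\omega\downarrow1$,

$$\limsup_kB_k\le\kappa+1.\tag{5}$$

This proves the distance bound.

**The gap.** Fix $k$. Set $b_i=a_{k-1-i}$, $t_0=1$ and $t_{i+1}=t_i+2b_i-b_i(1-b_i)/t_i$. Choosing $z=u\in X^\star$ shows that $m(x_j,t)\le B_j/t$. Applying Lemma 2 a total of $N\le k$ times gives

$$h_k\le\frac{B_{k-N}}{t_N}+\sum_{i<N}\frac{b_i}{t_i}.\tag{6}$$

If $a_k\equiv1$, then $t_i=2i+1$ and the sum is $\Gamma_N$. Take $N=\lceil\kappa\rceil+1$ and use (5).

For a general schedule, $t_i+b_i\le t_{i+1}\le t_i+2$. Let $N$ be the first index with $t_N\ge2\kappa+2$. It exists for large $k$. Also $k-N\to\infty$, because $\sum_{i<N}b_i\le t_N\le2\kappa+4$. Direct expansion shows that

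$$2t_{i+1}-1\ge(2t_i-1)\Big(1+\frac{b_i}{t_i}\Big)^2,\qquad\frac{b_i^2}{2t_i^2}\le\frac1{t_i}-\frac1{t_{i+1}}.$$

Using $r\le\ln(1+r)+r^2/2$ for $r\ge0$ and telescoping,

$$\sum_{i<N}\frac{b_i}{t_i}\le\tfrac12\ln(2t_N-1)+1\le\tfrac12\ln(4\kappa+7)+1.$$

By (5), the first term of (6) has limit superior at most $\frac12$. ∎

### A.4 Proof of Theorem 2

**Claim.** Let $v\le h_T-2$, and let $j<T$ be the last index before $T$ with $h_j\le v$. If $y'\in\mathcal P$ and $h(y')\le v-2$, then $\langle x_j-x_T,y'-x_T\rangle\le0$.

To prove this, put $W_k=\sum_{i=k}^{T-1}a_i$ and $W=W_j$. Since $h_{k+1}\le h_k+a_k$, we have $h_k\ge v+2-W_k$. In particular $W\ge2$. Let $l_k\le1$ be the length of $[W_{k+1},W_k]\cap[0,2]$, so that $\sum_{k=j}^{T-1}l_k=2$. Comparison with $\int_0^2(2-t)\,dt$ gives

$$E:=\sum_{j<k<T}a_k(h_k-v)\ge\sum_{k=j}^{T-1}a_k(2-W_k)_+=2-\tfrac12\sum_kl_k^2\ge1.$$

Translate coordinates so that $x_T=0$, and write $y=x_j$. Set

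$$u=\frac{W-1}{2W}(y+y'),\qquad z=u+\frac yW.$$

The point $u$ is feasible, being a convex combination of $0$, $y$ and $y'$. Expanding the models,

$$J_z(0)-J_z(y)-WJ_z(u)=\frac{W-1}{2W}\langle y,y'\rangle-Wh(z).$$

Convexity gives $Wh(z)\le h_j+(W-1)(v-1)$. Summing Lemma 1 from $j$ to $T-1$ therefore yields

$$\frac{W-1}{2W}\langle y,y'\rangle\le Wh(z)-\sum_{k=j}^{T-1}a_kh_k+W\le(1-a_j)(h_j-v)+1-E\le0.$$

This proves the claim.

By (3) and the assumption on $T$, some $k<T$ has $h_k\le2$. Suppose that $h_T\ge2n+2$. For $i=1,\dots,n$, let $j_i<T$ be the last index with $h_{j_i}\le h_T-2i$. Put $y_i=x_{j_i}-x_T$ and $y_{n+1}=x^\star-x_T$. By the claim, these $n+1$ vectors have pairwise nonpositive inner products. By convexity, $\langle p(x_T),y_i\rangle<0$ for every $i$.

Such vectors are linearly independent. Indeed, write a linear relation as $\sum_{I}c_iy_i=\sum_{I'}c_iy_i$, with disjoint index sets and positive coefficients. The inner product of the two sides is nonpositive, so both sides vanish. Pairing with $p(x_T)$ then shows that $I$ and $I'$ are empty. This contradicts $\dim\mathcal H=n$. ∎

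### A.5 Proof of Theorem 3

Put $Z=\|x^\star\|^2/(2a)=\|\sigma^\star\|^2/(2\alpha\epsilon)$. For $v\ge0$, split $\{1\le k\le K:h_k>v\}$ into maximal intervals $\{j+1,\dots,T\}$.

If $j\ge1$, then $h_j\le v<h_T$. Since $a\le1$, (2) gives $\sum_{k=j+1}^T(h_k-v)\le T-j$. If $j=0$, then (3) bounds the same sum by $T+Z$. Hence $G(v)=\sum_{k=1}^K(h_k-v)_+$ satisfies

$$G(v)-Z\le\#\{1\le k\le K:h_k>v\}=-G'(v)$$

for all but finitely many $v$. So the continuous function $e^v(G(v)-Z)$ is nonincreasing. By (3), $G(0)\le K+Z$, and thus $G(v)\le Z+Ke^{-v}$. Finally, the number of $k$ with $h_k\ge M$ is at most $G(M-1)$. ∎

### A.6 Proof of Theorem 4

In these instances $0\in Q$ and $\psi(g)=\frac12\|g\|^2$, so $p(x)$ is the projection of $x$ onto $Q$. For $r\ge0$, define the Huber function

$$\chi_c(r)=\max_{0\le g\le c}\left(gr-\tfrac12g^2\right),\qquad cr-\tfrac12c^2\le\chi_c(r)\le cr.$$

Suppose that $Q$ contains every $g\ge0$ with $\|g\|\le c$. Then $h(x)\ge\chi_c(\|x\|)$ on $\mathcal P$. So $X^\star=\{0\}$, and the condition number is at most

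$$\tfrac12(1/c+c/2)^2.\tag{7}$$

This is at most $c^{-2}$ when $c\le\frac12$.

**Part (a).** Let $N=\lfloor\kappa\rfloor-2$, $t_k=2(N-k)+1$ and $c=t_0^{-1/2}$. In $\mathbb R^{N+1}$ with standard basis $e_0,\dots,e_N$, define for $0\le k\le N$

$$p_k=ce_0+\sum_{i=1}^k\frac{\sqrt2}{t_i}e_i,\qquad y_k=\sum_{i<k}p_i+t_kp_k.$$

Let

$$Q=\{g\in[-2,2]^{N+1}:\langle g,p_k\rangle\le\|p_k\|^2\text{ for all }k\}.$$

This polytope is realized with $\rho_{\max}\equiv2\beta$ whenever $4\beta(N+1)\le\gamma$. It contains the ball of radius $c$, so by (7) the condition number is at most $N+2\le\kappa$.

Since $\langle p_i,p_k\rangle=\|p_{\min(i,k)}\|^2$, each $p_k$ lies in $Q$. Moreover, $\langle g-p_k,p_i\rangle\le0$ for $g\in Q$ and $i\le k$. The vector $y_k-p_k$ is a nonnegative combination of $p_0,\dots,p_k$. Hence $p(y_k)=p_k$, and

$$h(y_k)=\sum_{i<k}\|p_i\|^2+(t_k-\tfrac12)\|p_k\|^2.$$

The run repeats three phases.

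*From $0$ to $y_0$.* On this segment $h\le h(y_0)=1-c^2/2$. For a large integer $l$, the vector $g=-y_0/l$ lies in $Q$ and has error at most 1 along the whole segment. Using it $l$ times reaches $y_0$, where $\|y_0\|^2=2N+1\ge2\kappa-5$.

*From $y_0$ to $y_N$.* At $y_{k-1}$ use $g=p_{k-1}-\sqrt2e_k$. It lies in $Q$ because every $p_i\ge0$. Its error is exactly 1, because $e_k$ is orthogonal to $y_{k-1}$ and $p_{k-1}$. The next point is $y_{k-1}-g=y_k\ge0$.

The numbers $V_k=\sum_{i<k}\|p_i\|^2+\frac{t_k}2\|p_k\|^2$ satisfy $V_0=\frac12$ and

$$V_k-V_{k-1}=\tfrac{t_k}2\left(\|p_k\|^2-\|p_{k-1}\|^2\right)=1/t_k.$$

Therefore $h(y_N)=V_N=\frac12+\Gamma_N$.

*Back to $0$.* An exact step satisfies $\|x^+\|\le\operatorname{dist}(x,Q)\le(\|x\|-c)_+$. Finitely many exact steps return to $0$. This proves (a).

**A separable family.** For the remaining parts take $\mathcal K=\Sigma$ and $\rho_{\max}(i)=\beta c_i$, where $c_i>0$ and $\beta(1+\sum_ic_i)\le\gamma$. On $\mathcal P$ we then have $p(x)_i=\min(x_i,c_i)$ and $h(x)=\sum_i\chi_{c_i}(x_i)$. Here subscripts $i$ denote coordinates. Bound (7) applies for any $0<c\le\inf_ic_i$. We measure *time* by the sum of the $a_k$.

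Coordinate $i$ is *idle* when $g_i=\min(x_i,c_i)$. It then contributes no error and decreases at rate at most $c_i$. To *push* it at rate $r\in[0,1]$, we set $g_i=-r$ and leave the others idle. This $g$ lies in $Q$ and has error at most

$$(c_i+r)x_i+r^2/2.\tag{8}$$

Suppose that $c_i(X+1)\le\theta<1$. While $x_i<X$, push at rate $r=1/(x_i+1)-c_i$. By (8) the error is at most 1. Each such step increases $(x_i+1)^2$ by at least $2a_k(1-\theta)$. From any starting value, we can therefore *fill* the coordinate to at least $X$ in time at most

$$\frac{X^2+2X}{2(1-\theta)}+1\le\frac{(X+2)^2}{2(1-\theta)}.\tag{9}$$

After a further idle time of at most $t$, its contribution to $h$ is at least

$$c_iX-c_i^2(t+\tfrac12).\tag{10}$$

A *round* consists of one idle step, followed by filling coordinates $n,n-1,\dots,1$ in this order to targets $X_n,\dots,X_1$. Each round takes finitely many steps, because $\sum a_k=\infty$. In (b) and (c) we repeat rounds forever.

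**Part (b).** Start with $t_1=4$. As long as $t_i\le\kappa/8$, define

$$X_i=\max\Big\{t_i^{1/4},\frac{2t_i}{\sqrt\kappa}\Big\},\quad c_i=\frac{X_i}{2t_i},\quad\theta_i=\frac{X_i^2}{t_i},\quad t_{i+1}=t_i+\frac{(X_i+2)^2}{2(1-\theta_i)}.$$

Let $n$ be the last such index. We have $c_i(X_i+1)\le\theta_i\le\frac12$. Also $c_i\ge\kappa^{-1/2}$, so the condition number is at most $\kappa$.

Put $\delta_i=(t_{i+1}-t_i)/t_i$, and note that $\delta_i\le9\theta_i\le5$. By (9), a round ends at most $t_i-4$ time units after coordinate $i$ is filled. By (10), this coordinate then contributes at least

$$\frac{X_i^2}{4t_i}=\frac{\delta_i}2(1-\theta_i)\Big(\frac{X_i}{X_i+2}\Big)^2\ge\frac{\delta_i}2\Big(1-5t_i^{-1/4}-\frac{4t_i}\kappa\Big).$$

Since $\delta_i\ge\ln(t_{i+1}/t_i)$ and $t_{i+1}\le6t_i$,

$$\sum_i\delta_i\ge\ln\frac\kappa{32},\qquad\sum_i\delta_it_i\le t_{n+1}\le\kappa,\qquad\sum_i\delta_it_i^{-1/4}\le6^{5/4}\int_4^\infty t^{-5/4}dt.$$

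Hence every round ends with $h\ge\frac12\ln\kappa-C$.

In this instance an exact step of size $a$ has length at least $a\min(\|x\|,\kappa^{-1/2})$. The error bound of Remark 1 thus holds with $\tau=\sqrt2\,\kappa/a$. So the term $\frac12\ln\tau$ is also optimal for each fixed step size.

**Part (c).** Take any $c_i$ with $c_1\le\eta$ and $c_{i+1}\le\eta c_i$. Let $X_i=(1-2\eta)/c_i$ and $\theta=1-\eta$. By (9), filling coordinate $i$ takes time at most $1/(2\eta c_i^2)$. By (10), at the end of a round it contributes at least

$$1-2\eta-\frac{c_i^2}2-\sum_{j<i}\frac{c_i^2}{2\eta c_j^2}\ge1-2\eta-\frac{\eta^2}2-\frac\eta{2(1-\eta^2)}\ge1-3\eta.$$

The choice $c_i=\eta^i$ proves (c).

**The countable instance.** Take $\rho_{\max}(i)=\gamma6^{-i}$ for all $i\ge1$. If $\epsilon\le\mu\gamma^2/2$, then $\beta(1+\sum_ic_i)=\beta+\gamma/5\le\gamma$. Leave idle the finitely many coordinates with $c_i>1/6$. In round $n$, apply the construction of (c) with $\eta=1/6$ to the first $n$ of the others. That round ends with $h\ge n/2$.

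**Part (d).** Call $(M,P)$ *attainable* if some finite separable instance and some integer $T$ have the following property. From every $x\ge0$ there is a block of $T$ idle or push steps, each with error at most 1, of which at least $PT$ end with $h\ge M$. Repeating the block gives lower frequency at least $P$.

Fix $0<v<v'<1$ and an integer $T\ge1$. Consider a coordinate with parameter $c$ and value $x$. Put $\ell=cx$ and $\bar\ell=v+(T+1)c^2$. For small $c$, the following hold:

- By (8), a push at rate $c(1/v'-1)$ has error at most 1 whenever $\ell<\bar\ell$. It raises $\ell$ by $ac^2(1/v'-1)$ and leaves $\ell\le2$.
- An idle step lowers $\ell$ by at most $ac^2$.
- The coordinate contributes at least $v$ to $h$ whenever $\ell\ge v+c^2$.

First use this coordinate alone, with $T=1$, pushing exactly when $\ell<\bar\ell$. After a bounded number of steps, $\ell\ge v+c^2$ holds forever. Taking a long block shows that $(v,P)$ is attainable for all $v,P\in(0,1)$.

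Next suppose that $(M,P)$ is attainable with block length $T$, and add a new coordinate as above. Whenever $\ell<\bar\ell$, push it once. Otherwise run the old block, during which the new coordinate is idle and contributes at least $v$.

Let $U$ be the number of pushes of the new coordinate in $K$ steps. The value of $\ell$ after the last push shows that

$$U(1/v'-1)-(K-U)\le2/(ac^2).$$

Thus $U\le v'K+O(1)$, uniformly in the starting point. At least $P(K-U-T)$ of the steps end with $h\ge M+v$. Taking $v'$ close to $v$ and then $K$ large, $(M+v,P')$ is attainable for every $P'<(1-v)P$.

To reach a prescribed $M\ge1$, start from level $1-\eta$ and apply this step $l$ times with $v=(M-1+\eta)/l$. Every frequency below $(1-v)^l$ is then attainable at level $M$. As $l\to\infty$ and $\eta\downarrow0$, this threshold tends to $e^{1-M}$. ∎

### A.7 Proofs of the Remarks

**Remark 1.** Let $x\in\mathcal P$ with $h(x)\le1$. An exact step satisfies $h(x^+)\le J_x(x^+)\le h(x)-\frac12\|x^+-x\|^2$. Since $\|x^+-x\|$ is at least both $D(x)/\tau$ and $D(x)-D(x^+)$,

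$$h(x)-h(x^+)\ge\frac{D(x)\,(D(x)-D(x^+))}{2\tau}\ge\frac{D(x)^2-D(x^+)^2}{4\tau}.$$

The exact iterates stay in the sublevel set and their step lengths tend to zero, so $D$ tends to zero along them. Summing gives $D(x)^2\le4\tau h(x)$. Hence $\kappa\le2\tau$.

**Remark 2.** Let $\rho_\sigma$ minimize $L(\cdot,\sigma)$. By the optimality conditions in A.1, $\rho^\star=\rho_{\sigma^\star}$ is feasible and $f(\rho^\star)=d^\star$. It is therefore optimal. Strong convexity gives

$$\tfrac\mu2\|\hat\rho^k-\rho_{\sigma^k}\|^2\le\epsilon,\qquad\tfrac\mu2\|\rho^\star-\rho_{\sigma^k}\|^2\le L(\rho^\star,\sigma^k)-d(\sigma^k)\le\Delta_k.$$

The triangle inequality finishes the proof.

**Remark 3.** Let $G=\max_{\mathcal K}\|\rho-\rho_{\max}\|$. Fix $\mu>0$ and add $\frac\mu2\|\rho-\rho_{\max}\|^2$ to the objective. The new problem has a dual solution by strict feasibility. Its gap function differs from $\Delta$ by at most $\mu G^2/2$.

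Once $\alpha_k\le\mu$ for all remaining $k$, the given sequence follows the iteration for the new problem with tolerance $\epsilon+\mu G^2/2$. The proof of Theorem 2 uses the starting point only through the finite constant in (3). Hence

$$\limsup_k\Delta_k\le(2n+2)(\epsilon+\mu G^2/2)+\mu G^2/2.$$

Now let $\mu\downarrow0$.

For the lower bound, rescale with $\mu=\sup_k\alpha_k$ and take $f=0$ in the separable family. Then $h(x)=\sum_ic_ix_i$. With idle value $g_i=c_i$, estimates (8)–(10) still hold, so the proof of Theorem 4(c) applies unchanged. ∎
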